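# No-Regret Routing between Non-Myopic Experts: Truthfulness for the Total versus Truthfulness for Every Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting with two strategic experts, where each question has a public context and the benchmark is the best of $K$ rules that route contexts to experts. A non-myopic expert may care about its total number of selections, or it may target one future round. Komiyama, Mehta, and Mortazavi, whose benchmark is the best single expert, obtain exact truthfulness for the first kind of expert by obtaining it for the second. We ask whether this strengthening has a price, and we show that for routing it does.

For experts who maximize their total, we give strictly truthful mechanisms with regret $O(\sqrt{T\log K})$ on i.i.d. data, which is optimal, and $\tilde O((T\log K)^{2/3})$ on adversarial data. If any round may be the target, average regret $\varepsilon$ can require $K^{\Omega(\log(1/\varepsilon))}$ rounds, even on i.i.d. data and under approximate truthfulness. In particular, no bound of the form $\mathrm{poly}(K)\,T^{1-\delta}$ is possible. For linear rules on $d$ binary features, the first notion permits regret $\tilde O((dT)^{2/3})$, while the minimax regret under the second is $\min\{T,\sqrt{2^dT}\}$ up to a factor $O(d)$.

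## 1 Introduction

An online forecasting mechanism repeatedly picks an expert, pays it, and adopts its forecast. Because the experts want to be picked, they need not report what they believe. Building on Roughgarden and Schrijvers (2017), Freeman et al. (2020) gave no-regret mechanisms that are truthful for experts who look one round ahead. Frongillo et al. (2021) obtained approximate truthfulness for non-myopic experts. Komiyama, Mehta, and Mortazavi (2025) obtained exact truthfulness with FPL-ELF, an online form of the lottery mechanism I-ELF of Witkowski et al. (2023).

The work of Komiyama et al. features two kinds of non-myopic expert. Their motivating expert maximizes its total number of selections. Their formal guarantee covers every *single-target* expert, who cares about one future round, and so it covers every nonnegative weighting of the future. With two experts and their benchmark, the stronger guarantee is free, since the optimal regret is $\Theta(\sqrt T)$ either way. Does it remain free when the mechanism must learn which expert to trust on which question?

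This is the routing, or learning-to-defer, problem (Mozannar and Sontag, 2020), and it creates a new reason to lie. Suppose that one rule gives an expert a small topic, while another gives it a large topic and withholds the small one. Good forecasts on the small topic promote the first rule and cost the expert the large topic. Hence we cannot simply treat the $K$ rules as experts. We can run FPL-ELF separately on each cell of the partition that the rules generate, but this only gives regret $\tilde O(\sqrt{2^KT})$.

In this work, we separate the two notions of truthfulness. For experts who maximize their total, we reduce the dependence on $K$ from exponential to logarithmic (Theorems 2 and 3). For single-target experts, we show that even a polynomial dependence is impossible (Theorem 4). We also determine the single-target minimax regret for linear rules, up to constants, on every sequence of well-separated contexts (Theorem 5). There it is optimal to hold an unrelated competition for each context, so the linear structure is of no use.

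The closest earlier work concerns monotone selection algorithms (Babaioff et al., 2009; Collina et al., 2024; Hu and Simchi-Levi, 2026), whose benchmarks are fixed arms or swaps of arms. Our adversarial mechanism keeps a ledger of selections owed. We borrow this idea from the monetary debts of Chassang (2013) and Collina et al. (2024), and we price the debt as one prices a virtual queue (Neely, 2010). The new ingredient is the amount owed. It is monotone in performance, yet it can be delivered without falling behind any rule. Our lower bounds rest on order preservation, a constraint that Hall and Müller (2003) studied for nonparametric regression.

Section 2 defines the game. Sections 3 and 4 give our results for the two kinds of expert, and Section 5 contains the regret analysis. Section 6 discusses extensions and what remains open.

## 2 The Incentive-Compatible Online Routing Game

Contexts $x_1,\dots,x_T\in\mathcal X$ are announced at the start. In round $t$, the mechanism selects $I_t\in\{1,2\}$ using the contexts, the earlier reports and outcomes, and fresh randomness. Each expert $i$ then reports $r_{i,t}\in[0,1]$, and the outcome $o_t\in\{0,1\}$ is revealed. One last selection $I_{T+1}$ follows round $T$.

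The loss $\ell$ takes values in $[0,1]$ and is strictly proper: for $o\sim\mathrm{Bernoulli}(b)$, the unique minimizer of $\mathbb E\,\ell(r,o)$ is $r=b$. We write $\ell_{i,t}=\ell(r_{i,t},o_t)$.

A *rule* is a set $A\subseteq\mathcal X$, which we identify with its indicator. It selects expert 1 on $A$ and expert 2 elsewhere. The *regret* against a class $\Pi$ of rules is

$$\mathbb E\Big[\sum_{t=1}^T\ell_{I_t,t}-\min_{A\in\Pi}\sum_{t=1}^T\big(A(x_t)\ell_{1,t}+(1-A(x_t))\ell_{2,t}\big)\Big],$$

evaluated when the experts report their beliefs $b_{i,t}$. An oblivious adversary chooses the contexts, beliefs, and outcomes. An instance is *i.i.d.* if the tuples $(x_t,b_{1,t},b_{2,t},o_t)$ are i.i.d., in which case the expectation includes their draw.

### 2.1 Two notions of incentive compatibility under belief independence

As in Witkowski et al. (2023) and Komiyama et al. (2025), expert $i$ holds a joint distribution over the outcomes and its rival's reports. This distribution is independent across rounds, and $b_{i,t}$ is its mean for $o_t$.

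Fix the contexts, an expert $i$ with such a distribution, a round $t$, the preceding history, and reports $r_{i,t:T}$. For $t'>t$, let $\Gamma_{t'}$ be the increase in the expert's subjective probability of $I_{t'}=i$ when it reports $r_{i,t:T}$ in place of $b_{i,t:T}$. Each condition below must hold for all such choices.

**Definition 1 (Komiyama et al., 2025).** A mechanism is *Online IC-BI* if $\Gamma_{t'}<0$ whenever some report in rounds $t,\dots,t'-1$ is untruthful.

**Definition 2.** A mechanism is *Total IC-BI* if $\sum_{t'=t+1}^{T+1}\Gamma_{t'}<0$ whenever some report is untruthful.

Our lower bounds need only a relaxation of Definition 1. We call a mechanism *$\gamma$-truthful for single targets* if $\Gamma_{t'}\le\gamma$ always holds.

### 2.2 Mechanisms and label strategies

A *strategy* $f$ is a sequence of maps $f_t:\{\pm1\}^{t-1}\to[0,1]$, which may depend on the contexts. We read the label $y_t=+1$ as a win for expert 1, and $f_t$ as the probability of selecting expert 1. Define

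$$\mathrm{Reg}_f(y)=\max_{A\in\Pi}\sum_{t=1}^Ty_t\big(A(x_t)-f_t(y_{<t})\big).$$

The mechanism $\mathrm{ELF}(f)$ uses the two-expert I-ELF lottery and, like FPL-ELF, redraws all lotteries in every round. In round $t\le T$, it draws independent labels $y_s$ with means $\ell_{2,s}-\ell_{1,s}$ for $s<t$, and it selects expert 1 with probability $f_t(y_{<t})$. In round $T+1$, it selects the lottery winner of a uniformly random past round.

**Lemma 1.**

(a) The regret of $\mathrm{ELF}(f)$ is at most $\mathbb E\,\mathrm{Reg}_f(y)$.

(b) If $\sum_tf_t$ is nondecreasing in $y$, then $\mathrm{ELF}(f)$ is Total IC-BI.

(c) If every $f_t$ is nondecreasing in $y$, then some Online IC-BI mechanism has regret at most $\mathbb E\,\mathrm{Reg}_f(y)+1$.

For a converse, we associate a random instance $\mathcal I(y)$ with each $y\in\{\pm1\}^T$. Its outcomes are independent fair bits. The beliefs $(b_{1,t},b_{2,t})$ equal $(o_t,\frac12)$ if $y_t=+1$ and $(\frac12,o_t)$ otherwise. Let

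$$\Delta=\tfrac12\sum_{o\in\{0,1\}}\big(\ell(\tfrac12,o)-\ell(o,o)\big)>0,$$

which is $1/4$ for the squared loss. Our asymptotic notation treats $\Delta$ as a constant.

**Lemma 2.** Fix a mechanism and the contexts, and let $f_t(y_{<t})$ be the probability that $I_t=1$ on $\mathcal I(y)$. The expected regret on $\mathcal I(y)$ is at least $\Delta\,\mathrm{Reg}_f(y)$. If the mechanism is $\gamma$-truthful for single targets, then

$$y_{<t}\le y'_{<t}\quad\Longrightarrow\quad f_t(y_{<t})\le f_t(y'_{<t})+2\gamma .$$

Both lemmas are proved in Appendix A.

## 3 Total-Payoff Setting

Throughout this section, $|\Pi|=K\ge2$.

### 3.1 From pairwise competitions to Ledger-ELF

It is easy to compete truthfully with two rules $A$ and $B$. We follow them where they agree, and we hold separate competitions on $A\setminus B$ and $B\setminus A$. Let $U^{AB}$ be the number of selections that this gives expert 1. The matrix $U$ is symmetric, and its entries are nondecreasing in the labels. Define the *entitlement*

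$$m(U)=\max_{A\in\Pi}\min_{B\in\Pi}U^{AB}.$$

Max–min formulas are a classical source of monotone rules (Moulin, 1980). Symmetry gives this one a further property.

**Lemma 3.** The entitlement is nondecreasing in each entry of $U$. If $U$ is symmetric, then every $A\in\Pi$ satisfies

$$\min_BU^{AB}\le m(U)\le\max_BU^{AB}.$$

*Proof.* Only the upper bound needs an argument. If $A^*$ attains the maximum in $m(U)$, then $m(U)\le U^{A^*A}=U^{AA^*}$. ∎

Thus, whichever rule $A$ we wish to match, some mixture of its pairings delivers exactly $m(U)$ selections. An expert may be able to manipulate our choice of $A$, but that choice does not affect its total.

**Epoch-ELF.** For i.i.d. data we use this observation directly. Set $f_1=\frac12$. For $n=1,2,4,\dots$, play the epoch of rounds $n+1,\dots,\min\{2n,T\}$ as follows, where $Y_n(C)=\sum_{s\le n}y_sC(x_s)$.

1. For each pair $A,B$, let $C^{AB}$ be the union of $A\cap B$ with those of the sets $A\setminus B$ and $B\setminus A$ on which $Y_n\ge0$.
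2. Let $U^{AB}$ count the rounds of the epoch whose context lies in $C^{AB}$.
3. Pick $\hat A\in\arg\max_{A\in\Pi}Y_n(A)$. By Lemma 3, pick a distribution $p$ on $\Pi$ with $\sum_Bp_BU^{\hat AB}=m(U)$.
4. Play $f_t=\sum_Bp_BC^{\hat AB}(x_t)$.

Epoch-ELF is $\mathrm{ELF}(f)$ for this strategy.

**Ledger-ELF.** On adversarial data the pairwise competitions must run online, so the entitlement is known only afterwards. We work in blocks of $L$ rounds and record the discrepancy in a ledger.

Within a block, each set $C=A\setminus B$ has a number $q^C$ that starts at $\frac12$. After a round with $x_t\in C$, it moves to $q^C+y_t/\sqrt L$, clipped to $[0,1]$. Let $g_t^{AB}$ equal $1$, $q^{A\setminus B}$, $q^{B\setminus A}$, or $0$, according as $x_t$ lies in both rules, only in $A$, only in $B$, or in neither.

This update is online gradient ascent (Zinkevich, 2003). For $u\in[0,1]$, a step from $q$ to $q^+$ satisfies

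$$y_t(u-q)\le\tfrac{\sqrt L}{2}\big((q-u)^2-(q^+-u)^2\big)+\tfrac1{2\sqrt L}.\tag{1}$$

Summing (1) on the two sets shows that every interval $I$ within a block satisfies

$$\sum_{t\in I}y_t\big(A(x_t)-g_t^{AB}\big)\le2\sqrt L.\tag{2}$$

The strategy maintains four quantities, all initially zero, which it updates after each round:

$$\begin{aligned}
Y(A)&\leftarrow Y(A)+y_tA(x_t), & Q&\leftarrow Q-f_t,\\
U^{AB}&\leftarrow U^{AB}+g_t^{AB}, & Z^{AB}&\leftarrow\max\big\{0,\;Z^{AB}+y_t(A(x_t)-g_t^{AB})\big\}.
\end{aligned}$$

It *closes* each block by adding $m(U)$ to $Q$ and then resetting $U$ and $Z$ to zero. Thus $Q$ is the number of selections owed to expert 1. We always have $0\le U^{AB}\le L$, and (2) gives $0\le Z^{AB}\le2\sqrt L$.

Set

$$k=1+\log K,\qquad\beta=\sqrt{k/L},\qquad\eta=1/L,\qquad h(\lambda)=\frac{4kL}{|\lambda|+1/L}.$$

Let $\psi$ satisfy $\psi(0)=\psi'(0)=0$ and $\psi''=2h$, and put $D=\psi'(1)=8kL\log(L+1)$. Write $\mathrm{sm}_a(z)=a^{-1}\log\sum_je^{az_j}$ for the soft maximum. For a price $\lambda\in[-1,1]$, define

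$$v^{AB}(\lambda)=Y(A)-Z^{AB}+\lambda U^{AB},\qquad S(v)=\mathrm{sm}_\eta\Big(\big(\mathrm{sm}_\beta(v^{A,\cdot})\big)_{A\in\Pi}\Big).$$

The gradient $\nabla S(v)$ is a probability distribution on pairs $(A,B)$. The strategy plays $n=\max\{0,\lfloor(T-2D-4L)/L\rfloor\}$ blocks and then settles the ledger.

- **Repayment blocks.** If $Q>D+L$ at the start of a block, play $f_t=1$ throughout it. If $Q<-D-L$, play $f_t=0$ throughout it.
- **Ordinary blocks.** Otherwise, in each round take
$$\lambda_t\in\arg\max_{|\lambda|\le1}\big\{S(v(\lambda))+\lambda Q-\psi(\lambda)\big\},\qquad f_t=\big\langle\nabla S(v(\lambda_t)),g_t\big\rangle .$$
- **Settlement.** Let $Q^*$ be the ledger after the last block. In each of the remaining $T_0=T-nL$ rounds, play $f_t=\frac12+Q^*/T_0$.

Ledger-ELF is $\mathrm{ELF}(f)$ for this strategy. It never looks at future contexts.

### 3.2 Incentive compatibility

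**Theorem 1.** Epoch-ELF and Ledger-ELF are Total IC-BI.

*Proof.* In both strategies, each $U^{AB}$ is nondecreasing in $y$. By Lemma 3, so is each entitlement. In Epoch-ELF, $\sum_tf_t$ is $\frac12$ plus the sum of the entitlements.

In Ledger-ELF, a block changes $Q$ by at most $L$, and a repayment block does not increase $|Q|$. Hence $|Q^*|\le D+2L$. Either $n=0$ and $Q^*=0$, or $T_0\ge2D+4L$, so the settlement probabilities lie in $[0,1]$. After settlement, $\sum_tf_t$ is exactly $T_0/2$ plus the sum of the entitlements. Lemma 1(b) applies in both cases. ∎

### 3.3 Regret

**Theorem 2.** On every i.i.d. instance, Epoch-ELF has regret $O(\sqrt{T\log K})$.

For $T\ge\log_2K$, this rate is optimal even without incentives. The classical example has $\lfloor\log_2K\rfloor$ equally likely contexts, all rules on them, and $\mathcal I(y)$ with uniformly random $y$.

**Theorem 3.** Let $T\ge3$ and $L=\lceil(T^2/(k\log^2T))^{1/3}\rceil$. On every instance, Ledger-ELF has regret

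$$O\big((T\log K)^{2/3}(\log T)^{1/3}\big).$$

## 4 Single-Target Setting

The mechanisms above compensate an expert for a lost round with a different round. A single-target expert does not accept this trade.

### 4.1 Finite classes of rules

**Theorem 4.** There are universal constants $c,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-3}$, there is a class of at most $K+1$ rules such that, for every

$$T\le K^{c\log(1/\varepsilon)},$$

every mechanism that is $\frac1{10}$-truthful for single targets has regret at least $\Delta\varepsilon T/2$ on some i.i.d. instance.

By comparison, Epoch-ELF reaches average regret $\varepsilon$ on these instances within $O(\varepsilon^{-2}\log K)$ rounds. Taking $\varepsilon=K^{-1/3}$ and $T=\lfloor K^{(c/3)\log K}\rfloor$, and letting $K$ grow, gives the following consequence.

**Corollary 1.** There are no constants $C,\delta>0$ for which Online IC-BI mechanisms achieve regret $O(K^CT^{1-\delta})$ against all classes of $K$ rules.

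The proof has to use labels that no rule fits perfectly. Indeed, consider the strategy that selects expert 1 exactly when $x_t$ lies in a rule containing no earlier negatively labeled context. It is nondecreasing in $y$. If some rule fits all the labels, each mistake eliminates a rule, so there are fewer than $K$ mistakes.

### 4.2 Linear rules

**Theorem 5.** Let $\mathcal X\subset\mathbb R^d$ be a finite set of unit vectors with $\langle x,z\rangle\le1-\kappa$ for distinct $x,z$, where $0<\kappa\le1$. Let $\Pi$ be the class of affine halfspaces. Fix any context sequence, and let $n_x$ be the number of occurrences of $x$.

(a) Some Online IC-BI mechanism has regret at most $1+\sum_x\sqrt{n_x}$, even against the class of all rules.

(b) Every mechanism that is $\frac1{10}$-truthful for single targets has worst-case regret at least $\frac{\Delta\kappa}{320}\sum_x\sqrt{n_x}$.

On the cube $\{\pm d^{-1/2}\}^d$ we have $\kappa=2/d$. The largest value of $\sum_x\sqrt{n_x}$ is of order $\min\{T,\sqrt{2^dT}\}$, so this is the minimax regret up to a factor $O(d)$. On the other hand, halfspaces induce at most $(T+1)^{d+1}$ rules on $T$ contexts, by Sauer's lemma. Ledger-ELF therefore has regret $\tilde O((dT)^{2/3})$.

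## 5 Regret Analysis

By Lemma 1(a), the upper bounds reduce to bounds on $\mathrm{Reg}_f$.

### 5.1 Analyzing Epoch-ELF

*Proof of Theorem 2.* The pairs $(x_t,y_t)$ are i.i.d. Let $\mathcal C=\{A\cap B,\,A\cup B:A,B\in\Pi\}$. This family has at most $2K^2$ members and contains every rule and every possible $C^{AB}$.

Consider an epoch of length $n'\le n$ that follows $n$ rounds. Let $\xi$ be the largest deviation, over $C\in\mathcal C$, of the average of $y_sC(x_s)$ on the first $n$ rounds from its mean. Define $\xi'$ in the same way on the epoch. Hoeffding's maximal inequality gives

$$\mathbb E\xi\le\sqrt{2\log(4K^2)/n},\qquad\mathbb E\xi'\le\sqrt{2\log(4K^2)/n'}.$$

For all $A$ and $B$, we have $Y_n(C^{\hat AB})\ge Y_n(\hat A)\ge Y_n(A)$. So on the epoch, every $C^{\hat AB}$ trails every rule by at most $2n'(\xi+\xi')$, and the same holds for their mixture. The expectation of this bound is $O(\sqrt{n\log K})$. Summing over $n=1,2,4,\dots$ finishes the proof. ∎

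### 5.2 Analyzing the ledger

Let $(A,B)\sim\nabla S(v)$, and view a matrix $u$ as the random variable $u^{AB}$. Differentiating twice, and using $\eta\le\beta$, gives

$$\nabla^2S(v)[u,u]=\beta\,\mathbb E\,\mathrm{Var}(u\mid A)+\eta\,\mathrm{Var}\big(\mathbb E[u\mid A]\big)\le\beta\,\mathrm{Var}(u).\tag{3}$$

The score $Y(A)-Z^{AB}$ discards whatever a pairing has gained over $A$. As a result, $S(v(\lambda))$ can be sharply curved only near $\lambda=0$.

**Lemma 4.** In every state and for all $|\lambda|\le1$,

$$c(\lambda):=\frac{d^2}{d\lambda^2}S(v(\lambda))\le h(\lambda).$$

*Proof.* We apply (3) with $u=U$. Fix $A$, and let $U^*$ be an entry of row $A$ that maximizes $\lambda U^{AB}$. Under softmax weights, the mean score is within $(\log K)/\beta\le\sqrt{kL}$ of the largest score. Since $0\le Z^{AB}\le2\sqrt L$, it follows that

$$|\lambda|\;\mathbb E\big[\,|U-U^*|\mid A\big]\le\sqrt{kL}+2\sqrt L\le3\sqrt{kL}.$$

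Also $\mathrm{Var}(U\mid A)\le L\,\mathbb E[\,|U-U^*|\mid A]$, and the term with $\eta$ in (3) is at most $L/4$. Hence $|\lambda|c(\lambda)\le3kL+L/4$.

The last inequality in (3) gives $c(\lambda)/L\le\beta L/4\le kL/4$. Adding the two bounds gives $(|\lambda|+1/L)\,c(\lambda)\le4kL$. ∎

Let $G=\sum_sy_sf_s$ be the gain so far. Define the potential

$$F(\lambda)=S(v(\lambda))+\lambda Q-\psi(\lambda)-G,\qquad\Phi=\max_{|\lambda|\le1}F(\lambda).$$

Lemma 4 implies that $F''\le-h$.

**Lemma 5.** A round of an ordinary block increases $\Phi$ by at most $9\beta$.

*Proof.* Let $v$ and $F$ refer to the start of round $t$, and let $F^+$ refer to its end. Put $\phi(\lambda)=\langle\nabla S(v(\lambda)),g_t\rangle$, so that $f_t=\phi(\lambda_t)$.

The entry $v^{AB}(\lambda)$ increases by at most $(y_t+\lambda)g_t^{AB}$, and these numbers lie in an interval of length 2. Since $S$ is increasing in each entry, Taylor's theorem and (3) give

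$$F^+(\lambda)\le F(\lambda)+(y_t+\lambda)\big(\phi(\lambda)-\phi(\lambda_t)\big)+\beta/2.\tag{4}$$

Let $J$ be the interval between $\lambda_t$ and $\lambda$, and put $z=|J|\min_J\sqrt h$. Because $\lambda_t$ maximizes $F$ and $F''\le-h$, we have $F(\lambda)\le\Phi-z^2/2$.

Next, we claim that $\int_J\sqrt h\le4z$. For $0\le a\le b$,

$$\int_a^b\frac{ds}{\sqrt{s+1/L}}\le\frac{2(b-a)}{\sqrt{b+1/L}}.$$

This proves the claim when $J$ lies on one side of zero. Otherwise, $J\subseteq[-M,M]$ with $M=\max_{s\in J}|s|\le|J|$, and we apply the inequality to both halves of $[-M,M]$.

Cauchy–Schwarz for the Hessian, together with (3) and Lemma 4, gives

$$|\phi'|=\big|\nabla^2S[U,g_t]\big|\le\tfrac12\sqrt{\beta h}.$$

So the middle term of (4) is at most $4\sqrt\beta\,z$. Altogether,

$$F^+(\lambda)\le\Phi+4\sqrt\beta\,z-z^2/2+\beta/2\le\Phi+9\beta.\qquad∎$$

*Proof of Theorem 3.* We show that every block increases $\Phi$ by at most $12\sqrt{kL}$.

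*Ordinary blocks.* By Lemma 5, the rounds contribute at most $9\sqrt{kL}$. Just before closing, Lemma 3 gives, for every $A$ and for $\lambda$ of either sign,

$$\mathrm{sm}_\beta\big(v^{A,\cdot}(\lambda)\big)\ge Y(A)-2\sqrt L+\lambda m(U).$$

Closing replaces the left side by $Y(A)+(\log K)/\beta$ and adds $\lambda m(U)$ to $\lambda Q$. It therefore increases each $F(\lambda)$ by at most $3\sqrt{kL}$.

*Repayment blocks.* Between blocks,

$$F(\lambda)=\mathrm{sm}_\eta(Y)+(\log K)/\beta+\lambda Q-\psi(\lambda)-G.$$

Suppose that a block starts with $Q>D+L$. Then $Q\ge D=\psi'(1)$ at both ends of the block, so $\lambda=1$ is the maximizer at both ends. For each $A$, Lemma 3 supplies a $B$ with $U^{AB}\ge m(U)$. By (2), with sums over the block,

$$\sum_ty_tA(x_t)+m(U)\le\sum_t(y_t+1)g_t^{AB}+2\sqrt L\le\sum_ty_t+L+2\sqrt L.$$

Meanwhile $G$ changes by $\sum_ty_t$ and $Q$ changes by $m(U)-L$. So $\Phi$ increases by at most $2\sqrt L$.

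If the block starts with $Q<-D-L$, the maximizer is $\lambda=-1$ at both ends. Choosing $B$ with $U^{AB}\le m(U)$ gives

$$\sum_ty_tA(x_t)-m(U)\le\sum_t(y_t-1)g_t^{AB}+2\sqrt L\le2\sqrt L,$$

and the same conclusion follows.

*Summing up.* Initially $\Phi\le2kL$. After the last block, $\max_AY(A)-G\le F(0)\le\Phi$. Settlement adds at most $T_0\le2D+5L$ to the regret. Hence, for every $y$,

$$\mathrm{Reg}_f(y)\le12T\sqrt{k/L}+7kL+16kL\log(L+1).$$

If $k\le\sqrt T$, substituting the value of $L$ gives the theorem. Otherwise the claimed bound is $\Omega(T)$ and holds trivially. ∎

### 5.3 The lower bound for finite classes

Both lower bounds couple a *low* world with a *high* world. Expert 1 has done at least as well in the high world on past rounds, yet it is the right choice now only in the low world. The pattern is that of the induced matchings of Ruzsa and Szemerédi (1978). Fischer et al. (2002) built such matchings from nearly orthogonal vectors to study monotonicity testing, and we borrow that device.

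Here we need far more worlds than rules. In the low world, expert 1 is better except on a small exceptional set. We arrange that almost every context belongs to one of $K$ slabs that lies mostly inside this set.

*Proof of Theorem 4.* Throughout, $\varepsilon_0$ is sufficiently small.

**The rules.** Choose $\tau\ge10$ so that a standard normal variable lies in $[\tau,2\tau]$ with probability $\varepsilon$. This probability is at least $e^{-\tau^2}$, so $\tau^2\ge\log(1/\varepsilon)$. Put

$$\rho=6/\tau,\qquad d=\lfloor\tau^2\log K/216\rfloor,$$

so that $(1-\rho^2)^{-d}\le e^{2\rho^2d}\le K^{1/3}$. The contexts are i.i.d. uniform on $\mathcal X=\{\pm d^{-1/2}\}^d$. For vectors $v_1,\dots,v_K$ chosen below, let

$$H_j=\{x\in\mathcal X:\tau\le\langle v_j,x\rangle\le2\tau\}.$$

The rules are $\mathcal X$ and the sets $\mathcal X\setminus H_j$.

**The two worlds.**

- *Low.* Draw $\theta\sim N(0,I_d)$, and set $y_t=-1$ exactly when $\langle\theta,x_t\rangle>2$. We compare with the rule $\mathcal X$.
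- *High.* Draw $j$ uniformly from $[K]$ and $\theta'\sim N(\rho v_j,(1-\rho^2)I_d)$. Set $y'_t=-1$ exactly when $x_t\in H_j$ and $\langle\theta',x_t\rangle>3$. We compare with the rule $\mathcal X\setminus H_j$.

Given these parameters, the instances $\mathcal I(y)$ and $\mathcal I(y')$ are i.i.d.

**Choosing the vectors.** Let $J(x)=\{j:x\in H_j\}$ and $\omega(x)=|J(x)|/K$. Conditional on $j\in J(x)$, consider the law of the projection of $\theta'$ onto $x^\perp$. Let $\delta(x)$ be its total variation distance from the standard Gaussian on $x^\perp$, with $\delta(x)=0$ if $J(x)$ is empty.

We use a soft-covering argument in the style of Wyner (1975). Draw the $v_j$ independently from $N(0,I_d)$, and fix $x$. Then $|J(x)|$ is binomial with mean $\varepsilon K$, so

$$\mathbb E|\omega(x)-\varepsilon|\le\sqrt{\varepsilon/K}\le\varepsilon^2 .$$

Given $J(x)$, the projections $v_j^\perp$ are still independent standard Gaussians. Let $p_j$ be the density of $N(\rho v_j^\perp,(1-\rho^2)I)$ relative to the standard Gaussian on $x^\perp$. For each fixed $u$, we have $\mathbb Ep_j(u)=1$. For a standard Gaussian $u$, a Gaussian integral gives

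$$\mathbb Ep_j(u)^2=(1-\rho^2)^{-(d-1)}\le K^{1/3}.$$

Applying Cauchy–Schwarz to the average of the $p_j$ over $J(x)$ gives $\mathbb E[\delta(x)\mid J(x)]\le K^{1/6}|J(x)|^{-1/2}$. Therefore

$$\mathbb E[\omega(x)\delta(x)]\le K^{1/6}\sqrt{\varepsilon/K}\le\varepsilon^{3/2}.$$

We may thus fix the vectors, without reference to any mechanism, so that

$$\mathbb E_x\big[\,2|\omega(x)-\varepsilon|+\omega(x)\delta(x)\big]\le\varepsilon/10.\tag{5}$$

**Coupling one round.** Take $f$ from Lemma 2. Fix $t$, and condition on $x_t=x$, where $J(x)\ne\emptyset$. In the high world, condition also on $j\in J(x)$. Let $a$ and $a'$ be the conditional means of $f_t$ in the two worlds.

Use the same contexts in both worlds, and couple the projections of $\theta$ and $\theta'$ onto $x^\perp$ maximally. Consider three events.

1. The projections agree. This fails with probability $\delta(x)$.
2. We have $|\langle\theta,x\rangle|\le3$ and $3\le\langle\theta',x\rangle\le15$. Given $j$, the latter variable is Gaussian with mean in $[6,12]$ and variance at most 1. So this event fails with probability below $0.01$.
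3. We have $|\langle x,x_s\rangle|\le1/18$ for all $s<t$. By Hoeffding's inequality, this fails with probability at most $2Te^{-d/648}$. Since $d\ge\log(1/\varepsilon)\log K/216-1$, this is below $0.01$ for $c=10^{-6}$.

On these events, $|\langle\theta-\theta',x_s\rangle|\le1$ for all $s<t$. Then $y'_s=-1$ implies $y_s=-1$, so $y_{<t}\le y'_{<t}$. Lemma 2 gives

$$a\le a'+\delta(x)+0.22.\tag{6}$$

**Summing the regret.** Let $R(x)$ and $R'(x)$ be the expected label regret in round $t$ against the two comparison rules, conditional only on $x_t=x$. The standard normal tails beyond 2 and 3 are below $0.023$ and $0.002$. In the low world,

$$R(x)=\mathbb E[y_t(1-f_t)]\ge1-a-2(0.023).$$

In the high world, the round contributes $1-f_t\ge0$ if $j\notin J(x)$, and $-y'_tf_t$ otherwise. Hence

$$R'(x)\ge\omega(x)\big(a'-2(0.002)\big).$$

With (6), these bounds give $\omega(x)R(x)+R'(x)\ge\omega(x)(0.7-\delta(x))$. This inequality also holds when $J(x)$ is empty. Since $|R(x)|\le1$,

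$$\varepsilon R(x)+R'(x)\ge0.7\varepsilon-2|\omega(x)-\varepsilon|-\omega(x)\delta(x).$$

By (5), the right side has mean at least $0.6\varepsilon$. Summing over $t$, one of the worlds has expected label regret at least $0.6\varepsilon T/(1+\varepsilon)\ge\varepsilon T/2$. Some fixed value of its parameters does too, and Lemma 2 finishes the proof. ∎

### 5.4 The bounds for linear rules

*Proof of Theorem 5.* For (a), run the clipped gradient update separately at each context $x$, with step $1/\sqrt{n_x}$. Every $f_t$ is nondecreasing in $y$, and (1) bounds the regret at $x$ by $\sqrt{n_x}$. Now apply Lemma 1(c).

For (b), let $\theta$ and $\theta'$ be standard Gaussian vectors. The low world plants the rule $A=\{z:\langle\theta,z\rangle\ge1\}$, and the high world plants $A'=\{z:\langle\theta',z\rangle>-1\}$. Given the rule, the labels are independent. At context $z$ they have mean $\epsilon_z=1/(4\sqrt{n_z})$ if $z$ is in the rule, and $-\epsilon_z$ otherwise. Each round has nonnegative expected regret against the planted rule.

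Fix a round $t$, and write $x=x_t$. Couple the worlds by the reflection

$$\theta'=\theta-2\langle\theta,x\rangle x,$$

which preserves the Gaussian law. With probability at least $\kappa/20$, we have $1\le\langle\theta,x\rangle\le1+\kappa$. Fix such a $\theta$. Then $x\in A\setminus A'$. Every other context $z\in A$ satisfies

$$\langle\theta',z\rangle\ge1-2(1+\kappa)(1-\kappa)>-1,$$

and so it belongs to $A'$.

We can therefore couple the labels away from $x$ so that $y_s\le y'_s$. The two laws of the past labels at $x$ have Kullback–Leibler divergence at most

$$n_x\epsilon_x\log\frac{1+\epsilon_x}{1-\epsilon_x}\le\tfrac83n_x\epsilon_x^2=\tfrac16 .$$

By Pinsker's inequality, these labels can be coupled to agree with probability at least $0.7$. Lemma 2 then gives

$$\mathbb E[1-f_t(y_{<t})]+\mathbb E[f_t(y'_{<t})]\ge0.7-0.2=\tfrac12 .$$

So round $t$ contributes at least $\kappa\epsilon_x/40$ to the sum of the two expected label regrets. Over all rounds, this sum is at least $\frac\kappa{160}\sum_x\sqrt{n_x}$. One world accounts for at least half of it, and Lemma 2 gives (b). ∎

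## 6 Discussion

Reducing non-myopic incentives to single targets is convenient, because it covers all time preferences at once. For routing, our results show that this reduction can turn a problem solvable in $O(\varepsilon^{-2}\log K)$ rounds into one that needs $K^{\Omega(\log(1/\varepsilon))}$.

**More experts.** Our mechanisms are for two experts. With three or more, the entitlement is a vector, and we do not have an analogue of Lemma 3. Our lower bounds concern the number of rules, so they do not address the $\Omega(\sqrt{NT})$ conjecture of Komiyama et al. for $N$ experts.

**Remaining gaps.** We do not know whether the exponent $2/3$ in Theorem 3 is optimal. Under Online IC-BI, a worst-case bound of the form $C(K)\sqrt T$ requires $C(K)\ge K^{\Omega(\log K)}$ by Theorem 4, and one competition per cell gives $C(K)=O(2^{K/2})$. We have not closed this gap.

**Discounting experts.** The lower bounds use the fact that an expert knows the context of its target round and may ignore all other rounds. Experts who discount the future at an unknown rate fall between our two definitions. We leave open the optimal regret under exact truthfulness for them.

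## References

- M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *EC*, 2009.
- S. Chassang. Calibrated incentive contracts. *Econometrica*, 2013.
- N. Collina, V. Gupta, and A. Roth. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108, 2024.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
- R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.
- P. Hall and H.-G. Müller. Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *JASA*, 2003.
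- H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.
- J. Komiyama, N. A. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
- H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. *NeurIPS*, 2017.
- I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023.
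- A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Incentive compatibility proofs

*Proof of Lemma 1.* For (a), fix the instance and draw one sequence $y$ of independent labels. The expected loss of the mechanism in round $t$ is

$$\ell_{2,t}-\mathbb E[y_t]\,\mathbb E[f_t]=\ell_{2,t}-\mathbb E[y_tf_t].$$

A rule $A$ has loss $\ell_{2,t}-A(x_t)\mathbb E[y_t]$. Subtract, sum over $t$, and bound the maximum of expectations by the expectation of the maximum.

For (b), take the viewpoint of expert 1 in round $t$. By belief independence, the labels are independent given the history. For $s\ge t$, the mean $\mu_s$ of $y_s$ is the subjective expectation of $\ell_{2,s}-\ell_{1,s}$. A lie in round $s$ strictly lowers $\mu_s$ and changes no other mean. The expected number of selections over the whole game is

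$$\mathbb E_{y\sim\mu}\sum_{s=1}^Tf_s(y_{<s})+\frac1T\sum_{s=1}^T\frac{1+\mu_s}2 .$$

The first term is nondecreasing in $\mu$, by a monotone coupling of the labels. The second is strictly increasing. The contributions of rounds $1,\dots,t$ do not depend on the remaining reports, so lying strictly lowers the expected number of future selections. The argument for expert 2 is symmetric.

For (c), modify each round $t\in\{2,\dots,T\}$ so that, with probability $1/T$, the mechanism selects the lottery winner of a uniformly random past round. This adds at most 1 to the regret. The preceding argument now applies to each round separately. ∎

*Proof of Lemma 2.* On $\mathcal I(y)$, we have $\mathbb E[\ell_{2,t}-\ell_{1,t}]=\Delta y_t$, and $I_t$ is independent of $o_t$. This gives the regret bound.

For $P_1,P_2\subseteq[t-1]$, let $p(P_1,P_2)$ be the probability that $I_t=1$ when the outcomes are fair bits and expert $i$ reports $o_s$ for $s\in P_i$ and $\frac12$ elsewhere. Let $P\subseteq P'$ be the sets of positive labels in $y_{<t}$ and $y'_{<t}$. Then

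$$f_t(y_{<t})=p(P,P^c),\qquad f_t(y'_{<t})=p(P',P'^c).$$

Fix the outcomes on $P'$. Suppose that expert 1 is certain of these outcomes, regards the others as independent fair bits, and believes that its rival reports $o_s$ on $P^c$ and $\frac12$ elsewhere. This belief is independent across rounds. Reporting the outcomes on $P'$ is truthful for it, and reporting them only on $P$ is a fixed deviation. Averaging the incentive constraint over the fixed outcomes gives

$$p(P,P^c)\le p(P',P^c)+\gamma .$$

Apply the same argument to expert 2, who is certain of the outcomes on $P^c\supseteq P'^c$ and whose rival reports the outcomes on $P'$. This gives

$$1-p(P',P'^c)\le1-p(P',P^c)+\gamma .$$

Adding the two inequalities proves the lemma. ∎
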